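\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\sI{\mathcal{I}}
\def\sN{\mathcal{N}}
\def\sX{\mathcal{X}}
\def\sH{\mathcal{H}}
\def\sF{\mathcal{F}}
\def\ue{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Random block coordinate descent for optimal transport:\\
sharp constants and linear convergence at a polynomial rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random block coordinate descent (RBCD) solves an $n\times n$ optimal transport
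(OT) problem by re-optimizing a feasible plan on random working sets. For a
random band of $np$ entries, Xie, Wang and Zhang proved linear convergence with
factor $1-v$, where their bound on $v$ is below $(n!)^{-2}$. We show that the
same working sets support polynomial rates. Adding a vanishing penalty on one
row and one column of the plan gives $v=\Omega(p^3/(n^5\kappa^2))$. Here
$\kappa$ is an error-bound constant, which is at most $2n$ for histograms on a
grid and is polynomial in $n$ with high probability for random point clouds.
With cost scaling, accuracy $\epsilon$ is reached in
$O(n^9p^{-3}\log^2n\,\log(1/\epsilon))$ iterations for all costs in $[0,1]$ and
all marginals. We also determine the exact worst-case constant of the original
method, for every constraint matrix and every data-independent sampling rule.
For the band it is $(\Theta(p/n))^{2n}$, so a change of method is necessary.
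\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
The OT problem between two distributions on $n$ points is a linear program (LP)
with $n^2$ variables. To avoid handling all of them at once, Xie, Wang and Zhang
\cite{XWZ} proposed RBCD methods. Each iteration draws a small working set,
without looking at the data or the iterate, and minimizes the transport cost
over the entries in that set. Every iterate is feasible.

Their main theorem \cite[Theorem 5]{XWZ} treats a randomly permuted diagonal
band of width $p$. It states that the optimality gap $G_k$ tends to zero almost
surely and that
\begin{equation}\label{eq:old}
\bE[G_k]\le(1-v)^kG_0,\qquad v\ge\frac{n(p-2)}{(n^2-3)(n!)^2}.
\end{equation}
This bound needs more than $(n!)^2$ iterations to certify one digit of accuracy.
For random submatrices, the same paper gives an example in which the method does
not converge. We ask what the true constant in \eqref{eq:old} is, and whether
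these working sets allow a polynomial rate at all.

\paragraph{Theoretical contributions}
Normalize the costs to $[0,1]$. Let $\pi$ be a lower bound on the probability
that the working set contains a given $2\times2$ submatrix. For the band one can
take $\pi=\frac2{27}(p/n)^3$.
\begin{enumerate}
\item We find the best constant for the original method on any standard LP
(Theorem~\ref{thm:exact}). For the band it lies between $(p/(33n))^{2n}$ and
$(ep/n)^{2n}$. The upper bound extends to every method that uses
data-independent working sets of this size and never increases the cost
(Theorem~\ref{thm:lower}).
\item We keep the working sets and change the objective of the subproblem on
$2n-1$ entries, so that a small reserve of mass stays there. The resulting
method stores one adaptive scalar besides the plan. Its gap in the unregularized
problem tends to zero almost surely, and linearly in expectation with
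\[
v=10^{-6}\,\frac{\pi}{n^2\kappa^2}
\]
(Theorem~\ref{thm:main}). The constant $\kappa$ is always finite. It is
polynomial in $n$ in the two settings of \cite{XWZ}, namely histograms and, with
high probability, point clouds. The theorem also covers random submatrices of
any size $m\ge2$. By Theorem~\ref{thm:lower}, a polynomial dependence on
$\kappa$ is unavoidable in a bound of the form \eqref{eq:old}, until $v$ becomes
exponentially small.
\item With $2n$ dual potentials in addition, the expected gap is brought below
$\epsilon$ in $O(\pi^{-1}n^6\log^2n\,\log(1/\epsilon))$ iterations for arbitrary
real costs and marginals (Theorem~\ref{thm:scaling}). This replaces the
factorial in the iteration bound implied by \eqref{eq:old} with a polynomial,
under no assumption on the data.
\end{enumerate}
These are bounds on the number of random block updates. We do not claim to beat
the running time of unrestricted flow algorithms, and the numerical constants
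are not optimized.

\paragraph{Previous research on (R)BCD}
Randomized coordinate descent for smooth objectives is analyzed in \cite{Nes},
and with coupling linear equations in \cite{NNG}. Tseng and Yun \cite{TY} allow
both equations and bounds. They use conformal realizations \cite{Roc} to choose
working sets that satisfy a Gauss-Southwell-$q$ rule. The expected form of that
rule is due to \cite{XWZ}. Its proof there follows a single term of a conformal
realization, whereas our Theorem~\ref{thm:exact} uses all terms at once. Li and
Yamashita \cite{LY} point out how small the constant in \eqref{eq:old} is. They
put the current basis and a variable of negative reduced cost into each working
set, and prove finite termination by counting bases. We know of no earlier
improvement of \eqref{eq:old} for data-independent working sets.

\paragraph{Existing algorithms for OT}
With unrestricted updates, OT can be solved in strongly polynomial time
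\cite{Orl}, and in almost-linear time for polynomially bounded integer data
\cite{CKL}. Sinkhorn's algorithm \cite{Cut} has complexity bounds polynomial in
$1/\epsilon$ \cite{AWR}. Closer to our setting are methods based on local
exchanges. Moves on $2\times2$ submatrices are classical for contingency tables
\cite{DG} and have been applied to OT \cite{PRR}. Cost-decreasing swaps reach a
pairwise stable assignment, which need not be optimal \cite{JLQY}.

The idea that regularization keeps local updates from stalling comes from
Bonafini and Schmitzer \cite{BS}. They prove linear convergence of entropic
domain decomposition to the regularized optimum, with a bound that deteriorates
exponentially as the regularization vanishes. We borrow three other ideas. The
control of our penalty parameter resembles step-size control with probabilistic
models \cite{CS}. The point cloud estimate is an isolation argument
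\cite{MVV,BV}. The outer loop of Theorem~\ref{thm:scaling} adapts the cost
scaling and arc fixing of Tardos \cite{Tar} and Goldberg and Tarjan \cite{GT} to
inexact solutions.

\paragraph{Organization}
Section~\ref{sec:ot} sets up the OT problem and its error bound.
Section~\ref{sec:lp} gives the exact constant for standard LP, and
Section~\ref{sec:limits} draws the consequences for OT. The polynomial rates are
proved in Section~\ref{sec:poly}, and Section~\ref{sec:concl} concludes. Two
auxiliary estimates are proved in the appendices.

\medskip\noindent{\it Notation.}
For a vector or matrix $D$, we write $D=D^+-D^-$ for its positive and negative
parts and $\|D\|_1$ for the sum of the absolute values of its entries. For a set
$E$ of entries, $X(E)\triangleq\sum_{a\in E}X_a$. Thus $X(R>\Delta)$ is the mass
of $X$ on the entries where $R$ exceeds $\Delta$. The unit vectors are $\ue_i$,
and $\sF_k$ is the history before the $k$th working set is drawn.

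\section{Optimal transport problems and an error bound}\label{sec:ot}

Let $n\ge3$, let $\alpha,\beta\in\bR^n_+$ be probability vectors, and let
$C\in[0,1]^{n\times n}$. Any cost matrix can be brought to this range by a shift
and a scaling. The OT problem is
\begin{equation}\label{eq:ot}
f^*=\min_{X\in\sX}\ip CX,\qquad
\sX\triangleq\{X\ge0\mid X\mathbf1=\alpha,\ X^T\mathbf1=\beta\}.
\end{equation}
We write $G(X)\triangleq\ip CX-f^*\in[0,1]$ and $G_k\triangleq G(X^k)$.

A \emph{cycle of order $\ell$}, $2\le\ell\le n$, is a matrix
$\sum_{r=1}^\ell\ue_{i_r}(\ue_{j_r}-\ue_{j_{r+1}})^T$ with distinct rows
$i_1,\dots,i_\ell$, distinct columns $j_1,\dots,j_\ell$ and $j_{\ell+1}=j_1$. A
cycle of order $2$ is a \emph{rectangle}. Up to scaling, cycles are the nonzero
matrices of minimal support with zero row and column sums. For $X,Y\in\sX$ there
is a \emph{conformal realization}
\begin{equation}\label{eq:cr}
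Y-X=\sum_s\lambda_sZ_s,\qquad\lambda_s>0,
\end{equation}
by cycles $Z_s$ whose nonzero entries have the same signs as in $Y-X$; see
\cite[Section 10B]{Roc} or \cite[Theorem 3]{XWZ}. We call $\lambda_s$ the weight
of $Z_s$. As no cancellation occurs in \eqref{eq:cr}, the following facts hold.
\begin{itemize}
\item[(F1)] Adding any sub-sum of \eqref{eq:cr} to $X$ gives a feasible plan. In
particular, if $Y$ is optimal, then $\ip C{Z_s}\le0$ for all $s$.
\item[(F2)] The cycles with a $-1$ in a set $E$ have total weight at most
$X(E)$. Those with a $+1$ in $E$ have total weight at most $Y(E)$. If $Z_s$ has
order $\ell_s$, then $\sum_s\lambda_s\ell_s\le1$.
\end{itemize}

For a matrix $D$ with zero row and column sums, let $\|D\|$ be the largest row
or column sum of $D^+$. The matrix $D^-$ has the same row and column sums as
$D^+$, and $|D_{ij}|\le\|D\|$.

\begin{definition}
A number $\kappa\ge1$ is \emph{admissible} for \eqref{eq:ot} if for every
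$X\in\sX$ there is an optimal $X^*$ with $\|X^*-X\|\le\kappa\,G(X)$.
\end{definition}

This is an error bound of Hoffman type \cite{Hof}. The next lemma estimates it.

\begin{lemma}\label{lem:kappa}
\begin{enumerate}
\item[(i)] Let $H\ge1$. If every cycle $Z$ has $\ip CZ=0$ or
$|\ip CZ|\ge1/H$, then $\kappa=H$ is admissible for all marginals. This applies
whenever $HC$ is an integer matrix, and it applies to every $C$ for some $H$.
\item[(ii)] Let $x^1,\dots,x^n,y^1,\dots,y^n$ be independent random points of
$[0,1]^d$ with densities at most $\varphi$. Let $C_{ij}=\|x^i-y^j\|_2^2/d$ and
$\alpha=\beta=\mathbf1/n$. For $\nu\in(0,1)$, the number
$\kappa=2d\varphi^2n^5/\nu^2$ is admissible with probability at least $1-\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $Y$ optimal in \eqref{eq:cr} and delete the cycles of cost zero.
By (F1), the remaining cycles lead from $X$ to an optimal $X^*$, and each has
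cost at most $-1/H$. Their total weight is therefore at most $HG(X)$. A cycle
has at most one $+1$ in each row and column, so $\|X^*-X\|\le HG(X)$. Part (ii)
is proved in Appendix~\ref{app:cloud}.
\end{proof}

For histograms on an $n_0\times n_0$ grid with squared Euclidean cost, we have
$n=n_0^2$ and $H=2(n_0-1)^2$. Hence $\kappa=2n$ is admissible for any pair of
histograms.

\section{The exact rate of random block coordinate descent for standard LP}
\label{sec:lp}

Consider an LP $\min\{c^Tx\mid Ax=b,\ x\ge0\}$ in $N$ variables that has an
optimal solution $x^*$, and assume $\nul(A)\ne\{0\}$. Put $\sN=\{1,\dots,N\}$.
For feasible $x$ and $\sI\subseteq\sN$, let
\[
q(x;\sI)\triangleq\min\{c^Td\mid Ad=0,\ x+d\ge0,\ d_i=0\ \ \forall i\notin\sI\}.
\]
A \emph{sampling rule} is the law of a random set $\sI\subseteq\sN$. Throughout
the paper, $\sI_k$ is drawn from a fixed sampling rule, independently of
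$\sF_k$. The RBCD method of \cite{XWZ} sets $x^{k+1}=x^k+d^k$, where $d^k$
attains $q(x^k;\sI_k)$. Since $q(x;\sN)=c^T(x^*-x)$, the expected
Gauss-Southwell-$q$ rule
\begin{equation}\label{eq:egsq}
\bE[q(x^k;\sI_k)\mid\sF_k]\le v\,q(x^k;\sN)
\end{equation}
implies $\bE[c^T(x^k-x^*)]\le(1-v)^kc^T(x^0-x^*)$.

A nonzero vector of $\nul(A)$ with minimal support is \emph{elementary}, and its
support is a \emph{circuit}. There are finitely many elementary vectors up to
scaling, and a circuit has at most $\rank(A)+1$ elements. Every $d\in\nul(A)$ is
a sum of elementary vectors whose nonzero entries have the same signs as in $d$
\cite[Section 10B]{Roc}.

\begin{theorem}\label{thm:exact}
Fix $A$ and a sampling rule, and let
\[
v_*\triangleq\min\{\bP(S\subseteq\sI)\mid S\text{ is a circuit of }A\}.
\]
Then \eqref{eq:egsq} holds with $v=v_*$. Moreover, there are $b$, $c$ and a
non-optimal feasible $x^0$ for which
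$\bE[c^T(x^k-x^*)]=(1-v_*)^kc^T(x^0-x^*)$ for all $k$.
\end{theorem}
\begin{proof}
Let $x^*-x^k=\sum_sd^{(s)}$ be a conformal realization by elementary vectors
with supports $S_s$. Every sub-sum is a feasible step from $x^k$. In particular
$x^*-d^{(s)}$ is feasible, so $c^Td^{(s)}\le0$. Taking the sub-sum over all $s$
with $S_s\subseteq\sI_k$ gives
\[
\bE[q(x^k;\sI_k)\mid\sF_k]\le\sum_s\bP(S_s\subseteq\sI)\,c^Td^{(s)}
\le v_*\,q(x^k;\sN).
\]

For the second claim, let the circuit $S$ attain $v_*$. Choose an elementary
vector $z$ with support $S$ and with $z_j<0$ for some $j$. Set $x^0=z^-$ and
$b=Az^-$. Let $c_j=1$, let $c$ vanish on $S\setminus\{j\}$, and let $c$ equal
$L>0$ outside $S$. Then $z^+$ is optimal with value $0$, while $c^Tx^0>0$. By
finiteness we can take $L$ so large that $c^Ty>0$ for every elementary $y$ whose
restriction to $\sN\setminus S$ is nonnegative and nonzero.

Suppose $x^k=x^0$ and $S\not\subseteq\sI_k$. A nonzero feasible step supported
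on $\sI_k$ is nonnegative outside $S$. By minimality of $S$, no term of its
conformal realization is supported in $S$. The step thus has positive cost, and
so $x^{k+1}=x^0$. If instead $S\subseteq\sI_k$, the step $z$ is available and
$x^{k+1}$ is optimal. The formula follows.
\end{proof}

\begin{remark}
Let $r=\rank(A)$. For a uniformly random set of size $l\ge r+1$,
Theorem~\ref{thm:exact} gives $v_*\ge\binom{N-r-1}{l-r-1}/\binom Nl$. This
exceeds the constant proved for that rule in \cite[Section 3]{XWZ} by the factor
$(N-l+1)\binom{N-r-1}{l-r-1}$.
\end{remark}

\section{Random working sets and optimal transport}\label{sec:limits}

\paragraph{Working set selection}
Two rules for OT are introduced in \cite{XWZ}. The \emph{band rule}, with
$3\le p\le n$, applies independent uniform row and column permutations to the
set $\{(i,j)\mid(i-j)\bmod n\in\{0,\dots,p-1\}\}$. The \emph{submatrix rule}
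takes all entries in $m$ uniformly chosen rows and $m$ uniformly chosen columns.
We say that $\sI$ \emph{covers} a cycle if it contains its support. From now on,
$\pi>0$ is a number such that each rectangle is covered with probability at
least $\pi$.

\begin{lemma}\label{lem:cover}
\begin{enumerate}
\item[(i)] One can take $\pi=\frac2{27}(p/n)^3$ for the band rule, and
$\pi=\big(\frac{m(m-1)}{n(n-1)}\big)^2$ for the submatrix rule with $m\ge2$.
\item[(ii)] The band rule covers each cycle with probability at least
$\max\{n(p-2)/(n!)^2,\ (p/(33n))^{2n}\}$.
\item[(iii)] Under any sampling rule with $|\sI|\le np$, some cycle of order $n$
is covered with probability at most $(ep/n)^{2n}$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:cover}. \end{proof}

Together with Theorem~\ref{thm:exact}, this sharpens \eqref{eq:old} without any
change to the algorithm.

\begin{corollary}
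The best constant in \eqref{eq:egsq} for the band rule satisfies
\[
\max\Big\{\frac{n(p-2)}{(n!)^2},\ \Big(\frac p{33n}\Big)^{2n}\Big\}
\le v_*\le\Big(\frac{ep}n\Big)^{2n}.
\]
\end{corollary}

The mixed rule of \cite[Theorem 6]{XWZ} draws a band with probability $s$. For
that rule, the band's values of $\pi$ and of the lower bound on $v_*$ are
multiplied by $s$.

\paragraph{Limits of other update rules}
A \emph{block method} is any procedure that generates feasible plans such that
$X^{k+1}-X^k$ is supported on $\sI_k$, with $\sI_k$ independent of
$X^0,\dots,X^k$. The next theorem describes what a faster block method has to
give up.

\begin{theorem}\label{thm:lower}
Consider a sampling rule with $|\sI|\le np$, where $p\le n/3$, and put
$\rho=(ep/n)^{2n}$. For every integer $H\ge2$ there are an instance with uniform
marginals and costs in $\{0,1/H,1\}$, and a non-optimal $X^0$, with the
following properties.
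\begin{enumerate}
\item[(i)] Every block method that never increases the cost has
$\bE[G_k]\ge(1-\rho)^kG_0$.
\item[(ii)] If a block method has $\bE[G_k]\le\Gamma(1-v)^kG_0$ for all $k$,
with $v\in(0,1)$, then $v\le\Gamma(2/H+\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the cycle of Lemma~\ref{lem:cover}(iii). After relabeling, its support $S$
consists of the entries $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Let
$C_{11}=1/H$, let $C$ vanish on the rest of $S$, and let $C=1$ on the complement
$S^c$. Then $f^*=0$ and $G(X)=X_{11}/H+X(S^c)$. Start at $X^0=I_n/n$, so that
$G_0=1/(nH)$. If $S\not\subseteq\sI_k$, every cycle in a conformal realization
of $X^{k+1}-X^k$ meets $S^c$.

(i) When $X^k=X^0$, such a cycle has a $+1$ and no $-1$ in $S^c$. Its cost is at
least $1-1/H>0$. The method therefore stays at $X^0$ until $S\subseteq\sI_k$.

(ii) If $S\not\subseteq\sI_k$, then by (F2) the cycles have total weight at most
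$X^k(S^c)+X^{k+1}(S^c)\le G_k+G_{k+1}$. This bounds $X^k_{11}-X^{k+1}_{11}$. If
$S\subseteq\sI_k$, then $X^k_{11}-X^{k+1}_{11}\le HG_k$. Hence
\[
\bE[X^k_{11}-X^{k+1}_{11}]\le(1+\rho H)\bE[G_k]+\bE[G_{k+1}].
\]
Since $\bE[X^k_{11}]\le H\bE[G_k]\to0$, summing over $k$ gives
$1/n\le(2+\rho H)\Gamma/(nHv)$.
\end{proof}

\section{Random block coordinate descent with a reserve}\label{sec:poly}

\paragraph{The reserve}
By Theorem~\ref{thm:lower}(i), a fast method must sometimes increase the cost.
We pay this price to keep a little mass in one row and one column. A long cycle
is a sum of rectangles through that row and column. With mass available there,
the rectangles can be applied separately, whenever they happen to be covered.

Relabel the rows and columns so that $\alpha_1,\beta_1\ge1/n$, and let $\sH$ be
the union of the first row and the first column. For $\mu>0$, define the
\emph{reserve} $h=h(\mu)$ by $h=0$ outside $\sH$ and
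\begin{equation}\label{eq:h}
h_{11}=\frac{\min\{1/n,\mu\}}{25},\qquad
h_{i1}=\frac{\min\{\alpha_i,\mu\}}{25n},\qquad
h_{1j}=\frac{\min\{\beta_j,\mu\}}{25n}\qquad(i,j\ge2).
\end{equation}
Directly from \eqref{eq:h}, for all $i$ and $j$,
\begin{equation}\label{eq:hsum}
\|h\|_1\le0.12\,\mu,\qquad (h\mathbf1)_i\le\alpha_i/10,\qquad
(h^T\mathbf1)_j\le\beta_j/10.
\end{equation}
We penalize shortfalls below the reserve through the convex function
\[
F_\mu(X)\triangleq\ip CX+\sum_{a:\,h_a>0}\frac3{h_a}\big((h_a-X_a)^+\big)^2 .
\]
For $X_a\ge0$, each penalty term lies in $[0,3h_a]$, and its derivative with
respect to $h_a$ is $3(1-X_a^2/h_a^2)^+\in[0,3]$. Also, $h(\mu)$ is
nondecreasing in $\mu$ and $0.12$-Lipschitz in $\|\cdot\|_1$. Thus, for
$X\in\sX$ and $\mu'\ge\mu$,
\begin{equation}\label{eq:F}
0\le F_\mu(X)-\ip CX\le0.36\,\mu,\qquad
0\le F_{\mu'}(X)-F_\mu(X)\le0.36\,(\mu'-\mu).
\end{equation}
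The largest decrease available on a working set is
\begin{equation}\label{eq:sub}
\delta_\mu(X;\sI)\triangleq F_\mu(X)-
\min\{F_\mu(Y)\mid Y\in\sX,\ Y_a=X_a\ \ \forall a\notin\sI\}.
\end{equation}
This subproblem has the same variables and constraints as the one in \cite{XWZ}.
Its objective differs only on $\sI\cap\sH$, which has at most $2p$ entries under
the band rule. The following estimate is the core of the analysis.

\begin{lemma}\label{lem:step}
Let $\kappa$ be admissible. If $X\in\sX$ and $G(X)\ge\mu>0$, then
\[
\bE\big[\min\{\delta_\mu(X;\sI),\mu\}\big]\ge10^{-4}\frac{\pi\mu}{n^2\kappa^2}.
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $\Phi$, and let $B=\{a\mid X_a<h_a/4\}$ be the set
of depleted entries. We construct two weighted families of rectangles. The first
makes progress when $h(B)$ is large, and the second when it is small.

\emph{Refilling the reserve.} Call an entry $a$ \emph{rich} if $X_a\ge2h_a$. Let
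$\tilde\alpha_i$ and $\tilde\beta_j$ be the mass of $X$ on the rich entries of
row $i$ and column $j$. By \eqref{eq:hsum}, $\tilde\alpha_i\ge\alpha_i/2$ and
$\tilde\beta_j\ge\beta_j/2$. If $(i,j)\in B$, then $h_{ij}>0$, so both numbers
are positive. For each $(i,j)\in B$ and each pair of rich entries $(i,j')$ and
$(i',j)$, take the rectangle
\[
(\ue_i-\ue_{i'})(\ue_j-\ue_{j'})^T\qquad\text{with weight}\qquad
\frac{h_{ij}}4\cdot\frac{X_{ij'}}{\tilde\alpha_i}\cdot
\frac{X_{i'j}}{\tilde\beta_j}.
\]
Here $i'\ne i$ and $j'\ne j$, because $(i,j)$ is not rich. The weights
associated with $(i,j)$ sum to $h_{ij}/4$.

Add any subfamily, of total weight $W$, to $X$. Mass is removed only from rich
entries, and a rich entry $(i,j)$ loses at most
\[
\frac{X_{ij}}4\Big(\frac{(h\mathbf1)_i}{\tilde\alpha_i}
+\frac{(h^T\mathbf1)_j}{\tilde\beta_j}\Big)\le\frac{X_{ij}}2
\]
(nothing if $X_{ij}=0$). So the plan stays feasible and the rich entries incur
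no penalty. Next make the additions at the corners $(i,j)\in B$. They leave these
entries below $h_{ij}/2$, where the penalty has slope at most $-3$, so the
penalty drops by at least $3W$. The remaining additions, at the corners
$(i',j')$, cannot raise the penalty. The linear cost rises by at most $2W$.
Hence $F_\mu$ drops by at least $W$, and $W\le h(B)/4\le\mu$. Taking the
subfamily covered by $\sI$ yields
\begin{equation}\label{eq:refill}
\Phi\ge\pi h(B)/4.
\end{equation}

\emph{Moving towards an optimum.} Choose an optimal $X^*$ with
$\|X^*-X\|\le\kappa G(X)$, and put $D=\frac\mu{G(X)}(X^*-X)$. Then $X+D\in\sX$,
$\ip CD=-\mu$ and $\|D\|\le\kappa\mu$. Since $D^-\le X$, we have
\begin{equation}\label{eq:D}
(D^\pm\mathbf1)_i\le\kappa\min\{\alpha_i,\mu\},\quad
((D^\pm)^T\mathbf1)_j\le\kappa\min\{\beta_j,\mu\},\quad
\|D^\pm\|_1\le n\kappa\min\{1/n,\mu\}.
\end{equation}
Set $\eta=1/(2500n^2\kappa^2)$ and $\theta=25n\kappa\eta=1/(100n\kappa)$. For
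each $i,j\ge2$ with $D_{ij}\ne0$, take the rectangle
\[
Q=\sign(D_{ij})(\ue_i-\ue_1)(\ue_j-\ue_1)^T
\qquad\text{with weight}\qquad\lambda_Q=\eta|D_{ij}|.
\]
Then $\sum_Q\lambda_QQ=\eta D$, because both sides have zero row and column sums
and agree outside $\sH$. Also $\sum_Q\lambda_Q\le2\eta n\kappa\mu$. Let
$L^\pm=\sum_Q\lambda_QQ^\pm$. By \eqref{eq:h} and \eqref{eq:D},
\begin{equation}\label{eq:load}
L^\pm_a\le\theta h_a\quad(a\in\sH),\qquad
L^-_a=\eta D^-_a\le X_a\quad(a\notin\sH).
\end{equation}

The gradient of $F_\mu$ at $X$ is $g=C-\sigma$, where
$\sigma_a=6(1-X_a/h_a)^+\in[0,6]$ if $h_a>0$ and $\sigma_a=0$ otherwise. The
$a$th partial derivative of $F_\mu$ is $(6/h_a)$-Lipschitz when $h_a>0$. Any
sub-sum $D'=\sum'\lambda_QQ$ has $|D'_a|\le\theta h_a$ on $\sH$ by
\eqref{eq:load}, and each $Q$ has three nonzero entries in $\sH$. Therefore
\begin{equation}\label{eq:lin}
F_\mu(X+D')-F_\mu(X)\le\ip g{D'}+3\theta\sum_{a\in\sH}|D'_a|
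\le\sideset{}{'}\sum\lambda_Q\gamma_Q,\qquad
\gamma_Q\triangleq\ip gQ+9\theta.
\end{equation}
The entries of $g$ lie in $[-6,1]$, so $\gamma_Q\ge-14$. From $X+D\ge0$ and
$\sigma_aX_a\le1.5h_a$ we get $-\ip\sigma D\le\ip\sigma X\le0.18\mu$. Summing
over the whole family,
\begin{equation}\label{eq:total}
\sum_Q\lambda_Q\gamma_Q\le\eta(-\mu+0.18\mu)+18\theta\eta n\kappa\mu
\le-\eta\mu/2.
\end{equation}

Keep only the rectangles that have $\gamma_Q<0$ and no $-1$ in $B$. By
\eqref{eq:load}, those with a $-1$ in $B$ have total weight at most
$\theta h(B)$. So discarding raises the sum in \eqref{eq:total} by at most
$14\theta h(B)\le h(B)/4$. Every sub-sum of kept rectangles is a feasible step,
by \eqref{eq:load} and because $X_a\ge h_a/4\ge\theta h_a$ on $\sH\setminus B$.
The decrease that \eqref{eq:lin} guarantees for such a sub-sum is at most
$14\sum_Q\lambda_Q\le\mu$, so the truncation at $\mu$ does not affect it. Taking
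the kept rectangles covered by $\sI$ yields
\begin{equation}\label{eq:move}
\Phi\ge\pi\big(\eta\mu/2-h(B)/4\big).
\end{equation}
Adding \eqref{eq:refill} and \eqref{eq:move} gives $\Phi\ge\pi\eta\mu/4$, which
is the claim.
\end{proof}

\paragraph{Linear convergence}
Lemma~\ref{lem:step} suggests keeping $\mu$ comparable to the gap, which is
unknown. Algorithm~\ref{alg:r} lets $\mu$ decay slowly and increases it by half
of the observed progress. It also allows inexact solutions of \eqref{eq:sub}.

\begin{algorithm}[H]
\caption{Random block coordinate descent with a reserve (\textbf{RBCD-R})}
\label{alg:r}
\begin{algorithmic}
\STATE {\bf (Initialization)} Choose $X^0\in\sX$, a positive $\mu_0\ge G(X^0)$
(for example $\mu_0=1$), and numbers $\omega_k\in(0,10^{-5}]$.
\FOR{$k=0,1,2,\dots$}
\STATE {\bf Step 1.} Draw $\sI_k$ from the sampling rule.
\STATE {\bf Step 2.} Find $X^{k+1}\in\sX$, equal to $X^k$ outside $\sI_k$, with
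\[
\delta_k\triangleq F_{\mu_k}(X^k)-F_{\mu_k}(X^{k+1})
\ge\tfrac12\,\delta_{\mu_k}(X^k;\sI_k).
\]
\STATE {\bf Step 3.} $\mu_{k+1}:=(1-\omega_k)(\mu_k+\delta_k/2)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\kappa$ be admissible for \eqref{eq:ot}, and put
$v=10^{-6}\pi/(n^2\kappa^2)$.
\begin{enumerate}
\item[(i)] With $\omega_k=10v$, Algorithm~\ref{alg:r} satisfies
$\bE[G_k]\le3\mu_0(1-v)^k$ for all $k$.
\item[(ii)] With $\omega_k=10^{-5}/\sqrt{k+1}$, a choice that requires neither
$\pi$ nor $\kappa$, it satisfies
\[
\bE[G_k]\le3\mu_0\exp\big(10^{-5}n^2\kappa^2/\pi-10^{-6}\sqrt k\,\big).
\]
\end{enumerate}
In both cases $G_k\to0$ almost surely.
\end{theorem}
\begin{proof}
Define
\[
V_k=F_{\mu_k}(X^k)-f^*+\mu_k,\qquad\Psi_k=V_k^{5/4}\mu_k^{-1/4}.
\]
By \eqref{eq:F}, $G_k+\mu_k\le V_k\le G_k+1.36\mu_k$. Hence $G_k\le\Psi_k$ and
$\Psi_0\le2.36^{5/4}\mu_0\le3\mu_0$. Step 3 gives
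$\mu_{k+1}\le\mu_k+\delta_k/2-\omega_k\mu_k$, so \eqref{eq:F} also gives
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\delta_k+0.18\delta_k+0.5\delta_k-\omega_k\mu_k
\le V_k-\omega_k\mu_k.
\end{equation}
Let $z_k=\min\{\delta_k/\mu_k,1\}$. By convexity,
$(1+z/2)^{-1/4}\le1-0.09z$ on $[0,1]$. Moreover
$(1-\omega_k)^{-1/4}\le e^{0.26\omega_k}$. Consequently
\begin{equation}\label{eq:Psi}
\frac{\Psi_{k+1}}{\Psi_k}\le
\Big(\frac{V_{k+1}}{V_k}\Big)^{5/4}e^{0.26\omega_k}(1-0.09z_k)
\le e^{0.26\omega_k}.
\end{equation}

Suppose now that $\omega_k\le10v$. If $G_k<\mu_k$, then $V_k\le3\mu_k$, and
\eqref{eq:V} gives $V_{k+1}\le(1-\omega_k/3)V_k$. The ratio in \eqref{eq:Psi} is
then at most $e^{(0.26-5/12)\omega_k}$. If $G_k\ge\mu_k$, then
Lemma~\ref{lem:step} and Step 2 give $\bE[z_k\mid\sF_k]\ge50v\ge5\omega_k$. The
conditional expectation of the ratio is then at most $e^{(0.26-0.45)\omega_k}$.
In either case,
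\begin{equation}\label{eq:contr}
\bE[\Psi_{k+1}\mid\sF_k]\le e^{-0.15\omega_k}\Psi_k\le(1-\omega_k/10)\Psi_k.
\end{equation}
This proves (i).

For (ii), put $k_*=(n^2\kappa^2/\pi)^2$. Then $\omega_j\le10v$ whenever
$j+1\ge k_*$. Using \eqref{eq:contr} for these $j$ and \eqref{eq:Psi} for the
others, we obtain
\[
\bE[\Psi_k]\le\Psi_0\exp\Big(0.36\sum_{j+1<k_*}\omega_j
-0.1\sum_{j<k}\omega_j\Big).
\]
The first sum is at most $2\cdot10^{-5}\sqrt{k_*}$ and the second is at least
$10^{-5}\sqrt k$, which proves (ii). In both cases $\sum_k\bE[G_k]<\infty$, so
$G_k\to0$ almost surely.
\end{proof}

\begin{remark}
(i) For the band rule, $v=\Omega(p^3/(n^5\kappa^2))$. For grid histograms this
is $\Omega(p^3/n^7)$. On the instance of Theorem~\ref{thm:lower} with $H=2$ it is
$\Omega(p^3/n^5)$, while the original method has constant at most
$(ep/n)^{2n}$.

(ii) The theorem applies to the submatrix rule with $m=2$. In particular,
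Algorithm~\ref{alg:r} converges on the counterexample in the appendix of
\cite{XWZ}.

(iii) With $\mu_0=G_0$, part (i) of the theorem has the form considered in
Theorem~\ref{thm:lower}(ii), with $\Gamma=3$. The number $\kappa=H$ is
admissible for that instance. So no block method can guarantee such a bound with
$v>6/\kappa+3\rho$.
\end{remark}

\paragraph{Cost scaling}
If only a prescribed final accuracy is required, $\kappa$ can be removed. We
apply Algorithm~\ref{alg:r} to a sequence of small integer cost matrices.

A \emph{reduced cost} is a matrix $R_{ij}=C_{ij}-u_i-w_j$, stored through the
$2n$ potentials $u,w$. It satisfies $\ip RZ=\ip CZ$ for every cycle $Z$. We call
$R$ a \emph{$(\Delta,\zeta)$-certificate} for $X$ if $R\ge0$ and
$R_{ij}\le\Delta$ whenever $X_{ij}>\zeta$.

These conditions are difference constraints on $(-u,w)$. Their graph has an arc
of length $C_{ij}$ from row $i$ to column $j$, and a reverse arc of length
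$\Delta-C_{ij}$ when $X_{ij}>\zeta$. The Bellman--Ford method either finds a
certificate or detects a negative directed cycle, using $O(n^3)$ operations and
$O(n)$ extra storage. Directed cycles with two arcs have length $\Delta>0$. So
if no certificate exists, there is a cycle $Z$, of some order $\ell$, with
\begin{equation}\label{eq:neg}
\ip CZ<-\ell\Delta,\qquad X_a>\zeta\ \text{ whenever }Z_a=-1.
\end{equation}
Given $\epsilon\in(0,1/2]$, set
\begin{gather*}
T=\lceil\log_2(4/\epsilon)\rceil,\quad\tau=\lceil\log_2(2n)\rceil,\quad
J=\min\{T,(n^2+1)(\tau+1)\},\quad H=2n+1,\\
\zeta_t=\epsilon\,(6n^3)^{t-J-1},\qquad
\hat v=\frac{10^{-6}\pi}{n^2H^2},\qquad
K=\Big\lceil\frac1{\hat v}\log\frac{6HJ}{\epsilon\zeta_0}\Big\rceil.
\end{gather*}

\begin{algorithm}[H]
\caption{RBCD with a reserve and cost scaling (\textbf{RBCD-RS})}\label{alg:rs}
\begin{algorithmic}
\STATE {\bf (Initialization)} Choose $X\in\sX$. Set $R:=C$ and $t:=0$.
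\FOR{$\Delta=2^{-1},2^{-2},\dots,2^{-T}$}
\STATE {\bf Step 1.} If $t<J$ and $X$ has no $(\Delta,\zeta_t)$-certificate,
perform the following \emph{stage}. Let
$\hat C_{ij}=\min\{\lfloor R_{ij}/\Delta\rfloor,H\}$. Update $X$ by $K$
iterations of Algorithm~\ref{alg:r} with cost $\hat C/H$, $\mu_0=1$ and
$\omega_k=10\hat v$. Set $t:=t+1$.
\STATE {\bf Step 2.} Replace $R$ by a $(\Delta,\zeta_t)$-certificate for $X$. If
there is none, stop and return $X$.
\ENDFOR
\STATE Return $X$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scaling}
For all $C\in[0,1]^{n\times n}$, all marginals and every feasible starting plan,
the output of Algorithm~\ref{alg:rs} is feasible and satisfies
$\bE[G(X)]\le\epsilon$. The algorithm makes $O(\log(1/\epsilon))$ certificate
tests, and it draws at most
\[
JK=O\Big(\frac{n^4\log n}\pi\,
\min\Big\{\log\frac1\epsilon,\ n^2\log n\Big\}\,\log\frac1\epsilon\Big)
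\]
working sets. For the band rule this is
$O(n^9p^{-3}\log^2n\,\log(1/\epsilon))$.
\end{theorem}
\begin{proof}
Since $J\le T$, the logarithm in $K$ is $O(\log n\,\log(1/\epsilon))$. This
gives the bound on $JK$. There are at most $2T$ tests.

Let stage $t$ take place at scale $\Delta_t$ and turn the plan $X^{(t-1)}$ into
$X^{(t)}$. Call it \emph{successful} if $\|Y-X^{(t)}\|\le\zeta_0$ for some plan
$Y$ that is optimal for its cost $\hat C$. By Lemma~\ref{lem:kappa}(i), $H$ is
admissible for $\hat C/H$. By Theorem~\ref{thm:main}(i) and Markov's inequality,
each stage fails with conditional probability at most
$3H(1-\hat v)^K/\zeta_0\le\epsilon/(2J)$. As $G\le1$, it suffices to prove
$G(X)\le\epsilon/2$ when all stages performed are successful. We assume this
from now on.

\emph{Each stage produces a certificate.} We claim that for each stage $t$ there
is a reduced cost $R^t$ with
\begin{equation}\label{eq:Rt}
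R^t\ge0,\qquad X^{(t)}(R^t>\Delta_t)\le\zeta_t/3.
\end{equation}
At the start of the stage, the stored $R$ is a
$(2\Delta_t,\zeta_{t-1})$-certificate for $X^{(t-1)}$. Hence
$X^{(t-1)}(\hat C>2)\le n^2\zeta_{t-1}$. By (F1), the cycles in a conformal
realization of $Y-X^{(t-1)}$ have nonpositive $\hat C$-cost. Because $H>2n$, a
cycle with a $+1$ where $\hat C=H$ must have a $-1$ where $\hat C>2$. By (F2),
such cycles have total weight at most $n^2\zeta_{t-1}$. Each has at most $n$
positive entries, so
\[
Y(\hat C=H)\le(n+1)n^2\zeta_{t-1}.
\]
Let $\hat u,\hat w$ be optimal dual variables for $\hat C$. Then
$\hat u_i+\hat w_j\le\hat C_{ij}$, with equality where $Y_{ij}>0$. Put
$R^t_{ij}=R_{ij}-\Delta_t(\hat u_i+\hat w_j)$. This matrix is nonnegative, and it
is below $\Delta_t$ wherever $Y>0$ and $\hat C<H$. Since $X^{(t)}$ and $Y$ differ
by at most $\zeta_0$ in each entry,
\[
X^{(t)}(R^t>\Delta_t)\le(n+2)n^2\zeta_{t-1}\le\zeta_t/3.
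\]
This proves \eqref{eq:Rt}. In particular $R^t$ is a
$(\Delta_t,\zeta_t)$-certificate for $X^{(t)}$, so Step 2 succeeds after each
stage.

\emph{There are fewer than $(n^2+1)(\tau+1)$ stages.} Suppose that stage
$t'=t+\tau$ is performed. Then $\Delta_t\ge2n\Delta_{t'}$. Stage $t$ was
triggered by a cycle $Z$ that satisfies \eqref{eq:neg} for $X^{(t-1)}$,
$\Delta_t$ and $\zeta_{t-1}$. Since $\ip{R^{t'}}Z=\ip CZ$ and $R^{t'}\ge0$, one
of the negative entries of $Z$, say $a_t$, satisfies
\begin{equation}\label{eq:at}
X^{(t-1)}_{a_t}>\zeta_{t-1},\qquad R^{t'}_{a_t}>\Delta_t\ge2n\Delta_{t'}.
\end{equation}
Take any stage $t''\ge t'$. In a conformal realization of $X^{(t'')}-X^{(t')}$,
consider a cycle with a $+1$ at $a_t$. It has either a $-1$ where
$R^{t'}>\Delta_{t'}$ or a $+1$ where $R^{t''}>\Delta_{t''}$. Otherwise its cost
would exceed $n\Delta_{t'}$ when computed with $R^{t'}$, and would be at most
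$n\Delta_{t''}\le n\Delta_{t'}$ when computed with $R^{t''}$. By (F2) and
\eqref{eq:Rt}, these cycles have total weight at most
$(\zeta_{t'}+\zeta_{t''})/3$. Also $X^{(t')}_{a_t}\le\zeta_{t'}/3$, by
\eqref{eq:Rt} and \eqref{eq:at}. Therefore
\begin{equation}\label{eq:fixed}
X^{(t'')}_{a_t}\le\zeta_{t''}\qquad\text{for all stages }t''\ge t+\tau.
\end{equation}
If there were $(n^2+1)(\tau+1)$ stages, then by \eqref{eq:at} and
\eqref{eq:fixed} the entries $a_t$ with $t=1+i(\tau+1)$, $0\le i\le n^2$, would
be distinct. This is impossible, as there are only $n^2$ entries.

\emph{The final gap.} Each pass of the loop performs at most one stage, so the
condition $t<J$ holds at every execution of Step 1. Hence the algorithm does not
stop early, and its output $X$ has a $(2^{-T},\zeta_J)$-certificate $R$. Take a
conformal realization of $X^*-X$ with $X^*$ optimal. A cycle of order $\ell$ with
no $-1$ where $R>2^{-T}$ has cost at least $-\ell\,2^{-T}$. The other cycles
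have cost at least $-n$ and total weight at most $n^2\zeta_J$. By (F2),
\[
G(X)\le2^{-T}+n^3\zeta_J\le\epsilon/4+\epsilon/6<\epsilon/2.\qedhere
\]
\end{proof}

\begin{remark}
(i) The certificate tests read entries outside the working set but never change
the plan. To confine reading to the working sets as well, one can wait for each
required entry to be drawn. An entry is drawn with probability at least $\pi$,
so this adds $O(\pi^{-1}n^3\log(1/\epsilon))$ iterations in expectation.

(ii) Theorem~\ref{thm:scaling} is consistent with Theorem~\ref{thm:lower}(ii).
It bounds the absolute gap of the final plan, and the intermediate gaps may be
much larger than $G_0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The worst-case constant of RBCD with exact cost minimization equals the least
probability of covering a circuit. For OT with small working sets, long cycles
make this probability exponentially small. With a reserve in one row and one
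column, only rectangles need to be covered. The same working sets then give
linear convergence with a constant polynomial in $n$ and $\kappa$, and cost
scaling gives $\mathrm{poly}(n)\log(1/\epsilon)$ iterations for all data. It
remains open whether the factor $\kappa^{-2}$ in Theorem~\ref{thm:main} can be
raised to the $\kappa^{-1}$ allowed by Theorem~\ref{thm:lower}. We have not
tested the new methods numerically.

\appendix
\section{Proof of Lemma~\ref{lem:kappa}(ii)}\label{app:cloud}

Put $\gamma=\nu^2/(2d\varphi^2n^5)$ and $\xi=\nu/(2n^2\varphi)$. The first
coordinates of the points $y^j$ are pairwise at least $\xi$ apart, except with
probability at most $\binom n2\,2\varphi\xi\le\nu/2$. Fix points $y^j$ with this
property.

Let $U_{ij}$ be the least value of $\ip C\Pi$ over permutation matrices $\Pi$
with $\Pi_{ij}=1$. The difference $U_{ij}-C_{ij}$ does not depend on $x^i$. So
for $j\ne j'$, with all other points fixed, $U_{ij}-U_{ij'}$ is affine in $x^i$,
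and its slope in the first coordinate has modulus at least $2\xi/d$. It follows
that $\bP(|U_{ij}-U_{ij'}|<\gamma)\le\varphi d\gamma/\xi$. By a union bound over
at most $n^3/2$ triples, all these differences have modulus at least $\gamma$,
except with probability at most $\nu/2$.

In that event the best permutation matrix $\Pi$ is cheaper than every other one
by at least $\gamma$. By Birkhoff's theorem, $X^*=\Pi/n$ is optimal. For
$X\in\sX$ and any cycle $Z$ in a conformal realization of $X^*-X$, the matrix
$\Pi-Z$ is another permutation matrix, so $\ip CZ\le-\gamma$. The cycles
therefore have total weight at most $G(X)/\gamma$, and
$\|X^*-X\|\le G(X)/\gamma$. \qed

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

For the band rule we may keep the band fixed and permute the cycle instead.

(i) The formula for submatrices is immediate. In the band, the rows $i$ and
$i+r$ (modulo $n$) share at least $p-r$ columns for $1\le r\le p-2$. There are
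$n^2(n-1)^2$ ordered choices of two distinct rows and two distinct columns. At
least
\[
n\sum_{r=1}^{p-2}(p-r)(p-r-1)=\frac{np(p-1)(p-2)}3\ge\frac{2np^3}{27}
\]
of them have all four entries in the band.

(ii) We use the embedding from the proof of \cite[Theorem 5]{XWZ}. Some pair of
permutations carries the support of a given cycle of order $\ell$ to
\[
\{(1,1),(\ell,\ell)\}\cup\{(i,i+1),(i+1,i)\mid1\le i<\ell\},
\]
which lies in three consecutive diagonals. As observed there, cyclic shifts of
the rows and columns give $n(p-2)$ pairs of permutations that place it in the
band. This is the first bound.

For the second, shift the band so that it contains all $(i,j)$ with
$|i-j|\le(p-1)/2$. Let $w=\lfloor(p+1)/4\rfloor\ge p/6$. Partition
$\{1,\dots,n\}$ into intervals with sizes $w_r\in[w/2,w]$. Such a partition is
obtained from intervals of size $w$ by merging any remainder with one of them
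and splitting the result as evenly as possible. Compose the embedding with any
row and column permutations that preserve each interval. All entries of the
image satisfy $|i-j|\le2w-1\le(p-1)/2$, so they lie in the band. Since
$w_r!\ge(w_r/e)^{w_r}$, the covering probability is at least
\[
\Big(\frac{\prod_rw_r!}{n!}\Big)^2\ge\Big(\frac w{2en}\Big)^{2n}
\ge\Big(\frac p{33n}\Big)^{2n}.
\]

(iii) Cycles of order $n$ have $n!(n-1)!/2$ different supports. Each is the
union of the supports of two permutation matrices. If $\sI$ has $d_i$ entries in
row $i$, it contains the supports of at most $\prod_id_i\le p^n$ permutation
matrices. It thus contains at most $p^{2n}/2$ supports of cycles of order $n$.
By averaging, one such support is contained in $\sI$ with probability at most
$np^{2n}/(n!)^2$. This is at most $(ep/n)^{2n}$, because
$n!\ge\sqrt n\,(n/e)^n$. \qed

\end{document}
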